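\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cT}{\mathcal{T}}
\newcommand{\sT}{\mathscr{T}}
\newcommand{\sE}{\mathscr{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\site}[1]{T^{(#1)}}
\newcommand{\pert}[1]{\delta^{(#1)}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\tr}{tr}

\title{On Worst-Case Error in Tensor Networks: A Proof by Duality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A small error in the sites of a tensor network can produce a much larger
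error in its contraction. For a fixed network whose sites are perturbed
independently within given Frobenius-norm tolerances, Zhang and Solomonik
determined the worst-case error up to second-order terms. We give a simpler
proof of their theorem. Pairing the error with a unit test tensor decouples
the sites and yields one formula, from which we read off their variational
characterization, their explicit bound, its tightness for scalar and product
state networks, and the condition number. The last clause of their statement
is printed as an equality. It holds in general only as an upper bound,
attained to first order for the worst distribution of the total tolerance,
and we prove it in that form.
\end{abstract}

\maketitle

\section{Introduction}

Tensor networks represent a large tensor as a contraction of small ones,
called sites. Algorithms round and truncate the sites, so their accuracy
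depends on how far contraction can amplify a local error. This depends on the
representation. Already for a matrix product $T=AB$, an error in $A$ can be
magnified by $\|B\|_2$, which a change of gauge can make arbitrarily large
without changing $T$.

Bachmayr and Kazeev \cite[Section 4]{BK} measured this effect for individual
cores of a tensor train by representation condition numbers. Zhang and
Solomonik \cite[Theorem 3.5]{ZS} treated arbitrary networks with all sites
perturbed at once. Theirs is the only proof of that theorem known to us, and
it is already elementary. After linearizing, it works with the perturbations
of the $n$ sites. It moves a maximizer from a product of balls to a product
of spheres, a step that rests on the maximum principle for convex functions.
It then applies the triangle inequality and examines when equality holds.
Finally it constructs two extremal perturbations, one for scalar networks and
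one for product state networks, with the second verification left to the
reader.

We keep the linearization and replace the later steps by one exchange of
maxima. If site $i$ has environment matrix $M_i$ and tolerance $\eps_i$, the
worst-case linearized error is
\[
   \max_{\|y\|=1}\ \sum_{i=1}^n \eps_i\,\|M_i^\dagger y\|.
\]
Balls and spheres give this value by the same computation, so no boundary
argument is needed. The explicit bound follows term by term. A single choice
of $y$ proves tightness for both scalar and product state networks, with no
extremal perturbation to construct and evaluate.

The exchange of maxima is classical. In geometric language, it computes the
radius of a Minkowski sum of centered ellipsoids from the additivity of
support functions; see \cite[Section 1.7]{Sch} and \cite[Section 2]{CS}. Our
contribution is to use it to obtain all parts of the theorem together. We
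prove it below from the Cauchy--Schwarz inequality, and we assume no result
from any of these references.

Section~\ref{s.tn} fixes notation, and Section~\ref{s.worst} contains the
whole proof. Section~\ref{s.mps} is an application: the same formula gives a
short proof that the all-site bound of \cite{ZS} for left-canonical matrix
product states (MPS) is sharp.

\section{Tensor Networks}\label{s.tn}

We use the setting of \cite[Section 2]{ZS}. Tensors are real or complex,
every leg has finite positive dimension, and a tensor is identified with the
vector of its entries. We write $\|\cdot\|$ for the Frobenius norm,
$\langle\cdot,\cdot\rangle$ for its inner product, $\|\cdot\|_2$ for the
spectral norm of a matrix, and $\dagger$ for the adjoint. Factors of tensor
products are matched by their leg labels.

\begin{definition}[Tensor network]
A network $\cT$ consists of sites $\site1,\dots,\site n$, a set $C$ of
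contracted legs, each joining two distinct sites, and a set $U$ of
uncontracted legs, each attached to one site. Let $C_j$ and $U_j$ be the legs
of each kind at site $j$. The contraction $T=\sT(\site1,\dots,\site n)$ has
entries
\begin{equation}\label{e.contract}
   T_U=\sum_C\ \prod_{j=1}^n \site j_{C_j\cup U_j},
\end{equation}
where a set of legs stands for the indices that it carries.
\end{definition}

The network is \emph{scalar} if $U=\emptyset$. In a \emph{product state
network}, every leg carries a unit vector, and each site is a nonnegative
multiple of the tensor product of the vectors on its legs. In the complex
case, the vector on a contracted leg is conjugated at one end.

\begin{definition}[Environment matrices]
The environment matrix $M_i$ of site $i$ is the matrix of the linear map
$a\mapsto\sT(\site1,\dots,\site{i-1},a,\site{i+1},\dots,\site n)$.
By \eqref{e.contract},
\begin{equation}\label{e.env}
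   M_i=N_i\otimes I,\qquad
   (N_i)_{U\setminus U_i,\;C_i}
     =\sum_{C\setminus C_i}\ \prod_{j\ne i}\site j_{C_j\cup U_j},
\end{equation}
where $I$ is the identity on the legs $U_i$. We set
$M_{\cT}=[\,M_1\ \cdots\ M_n\,]$.
\end{definition}

\begin{definition}[Sitewise perturbation and error]
A perturbation $\delta=(\pert1,\dots,\pert n)$ consists of one tensor of the
shape of each site, with no relation imposed between them. We stack these
into one vector, so that $M_{\cT}\delta=\sum_iM_i\pert i$. The absolute error
is
\[
   \sE_a(\cT,\delta)=\|\sT(\site1+\pert1,\dots,\site n+\pert n)-T\|.
\]
\end{definition}

Throughout, $\eps_1,\dots,\eps_n\ge0$ are tolerances and $\eps=\sum_i\eps_i$.
The symbol $\cO(\eps^2)$ denotes a quantity of norm at most $K\eps^2$ for
$\eps\le1$, where $K$ depends only on $\cT$.

\section{Worst-Case Perturbation Bounds by Duality}\label{s.worst}

The error can be maximized with a tolerance fixed at each site, or with only
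the total fixed.

\begin{definition}[Worst-case error and absolute condition number]
We set
\[
   W=\sup_{\|\pert i\|\le\eps_i\ \forall i}\sE_a(\cT,\delta),
   \qquad
   \kappa_a(\cT)=\lim_{\eps\to0^+}\ \frac1\eps
      \sup_{\sum_i\|\pert i\|\le\eps}\sE_a(\cT,\delta).
\]
\end{definition}

\begin{lemma}[Dual formula]\label{l.dual}
Whether the constraints are $\|\pert i\|\le\eps_i$ for all $i$, or
$\|\pert i\|=\eps_i$ for all $i$,
\begin{equation}\label{e.dual}
   \max_\delta\|M_{\cT}\delta\|
   =\Phi:=\max_{\|y\|=1}\ \sum_{i=1}^n\eps_i\|M_i^\dagger y\|.
\end{equation}
\end{lemma}

\begin{proof}
By Cauchy--Schwarz, the maximum of $\re\langle z,a\rangle$ is $r\|z\|$, both
over $\|a\|\le r$ and over $\|a\|=r$. Apply this first to the output and then
to each site:
\[
   \max_\delta\|M_{\cT}\delta\|
   =\max_\delta\max_{\|y\|=1}\re\langle y,M_{\cT}\delta\rangle
   =\max_{\|y\|=1}\sum_i\max_{\pert i}\re\langle M_i^\dagger y,\pert i\rangle
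   =\Phi. \qedhere
\]
\end{proof}

We can now prove Theorem 3.5 of \cite{ZS}, together with the value of
$\kappa_a$ from their Lemma 3.4.

\begin{theorem}[Worst-case absolute error; Zhang--Solomonik]\label{t.main}
For every tensor network $\cT$, the following hold.
\begin{enumerate}
\item[(i)]
$W=\max\big\{\|M_{\cT}\delta\| : \|\pert i\|=\eps_i\text{ for all }i\big\}
   +\cO(\eps^2)$.
\item[(ii)] If $\|\pert i\|\le\eps_i$ for all $i$, then
\[
   \sE_a(\cT,\delta)\le\sum_{i=1}^n\eps_i\|M_i\|_2+\cO(\eps^2).
\]
\item[(iii)] This bound is tight for every scalar network and every product
state network: for these, $W=\sum_i\eps_i\|M_i\|_2+\cO(\eps^2)$ for all
choices of tolerances.
\item[(iv)] $\kappa_a(\cT)=\max_i\|M_i\|_2$, and
\[
   \sup_{\sum_i\|\pert i\|\le\eps}\sE_a(\cT,\delta)
   =\kappa_a(\cT)\,\eps+\cO(\eps^2).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Put the perturbed sites into \eqref{e.contract} and multiply out. The
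terms free of $\delta$ give $T$, and those with one entry of $\delta$ give
$M_{\cT}\delta$. Each of the finitely many other terms contains at least two
entries of $\delta$, each of modulus at most $\eps$. Hence
$\sE_a(\cT,\delta)=\|M_{\cT}\delta\|+\cO(\eps^2)$, uniformly over
$\|\pert i\|\le\eps_i$. Lemma~\ref{l.dual} now gives both (i) and
\begin{equation}\label{e.W}
   W=\Phi+\cO(\eps^2).
\end{equation}

(ii) In \eqref{e.dual} we have $\|M_i^\dagger y\|\le\|M_i\|_2$, so
$\Phi\le\sum_i\eps_i\|M_i\|_2$.

(iii) In both cases each site has the form $\site j=b_j\otimes w_j$, with
$b_j$ a tensor on $C_j$ and $w_j$ a unit tensor on $U_j$ (take $w_j=1$ if
$U_j=\emptyset$). The $w_j$ factor out of the sum in \eqref{e.env}, so
$N_i=\big(\bigotimes_{j\ne i}w_j\big)q_i^\dagger$ for some vector $q_i$. The
unit tensor $y=\bigotimes_jw_j$ therefore satisfies
\[
   \|M_i^\dagger y\|=\|q_i\otimes w_i\|=\|q_i\|=\|M_i\|_2
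   \qquad\text{for every }i,
\]
and $\Phi=\sum_i\eps_i\|M_i\|_2$.

(iv) Let $m=\max_i\|M_i\|_2$. By \eqref{e.dual}, $\Phi\le m\eps$, with
equality when all of $\eps$ is assigned to a site attaining $m$. Taking the
supremum of \eqref{e.W} over all tolerances with sum $\eps$ shows that the
supremum in (iv) is $m\eps+\cO(\eps^2)$. Dividing by $\eps$ and letting
$\eps\to0^+$ gives $\kappa_a(\cT)=m$.
\end{proof}

\begin{remark}[Relation to the printed statement]
Part (iii) contains both assertions called ``tight'' and ``uniformly tight''
in \cite[Theorem 3.5]{ZS}. The last clause of that theorem is printed as
$\sE_a(\cT,\delta)=\kappa_a(\cT)\eps+\cO(\eps^2)$. Read literally, this fails
at $\delta=0$. It can also fail for the worst $\delta$ with prescribed
tolerances. For example, join two sites with values $1$ and $2$ by a leg of
dimension one, and take $\eps_1=\eps_2=\eps/2$. Then $\kappa_a=2$, whereas
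$W=\frac32\eps+\frac14\eps^2$. Part (iv) is the valid form of the clause:
``$\le$'' holds for every admissible $\delta$, and equality holds in the
worst case when only the total tolerance is prescribed.
\end{remark}

\begin{remark}[All cases of tightness]
By \eqref{e.dual}, $\Phi=\sum_i\eps_i\|M_i\|_2$ if and only if some unit $y$
has $\|M_i^\dagger y\|=\|M_i\|_2$ whenever $\eps_i>0$. This says that those
$M_i$ have a common leading left singular vector. The condition is noted as
sufficient in \cite{ZS}, and the formula shows that it is also necessary.
\end{remark}

\section{Error Bounds for Canonical MPS}\label{s.mps}

Every unit test tensor in \eqref{e.dual} gives a lower bound on $W$. For a
normalized canonical MPS, we can use the state itself.

Consider a chain of $n\ge2$ sites, each with one uncontracted leg, in which
sites $j$ and $j+1$ share a bond of dimension $D_j$. For $j<n$, let $A_j$ be
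site $j$ written as a matrix with this bond as its column index. The MPS is
\emph{left-canonical} if every $A_j$ has orthonormal columns. Let $R_j$ be
the contraction of sites $j+1,\dots,n$, written as a matrix with the same
bond as its row index, and put $\rho_j=R_jR_j^\dagger$.

\begin{corollary}[All-site perturbation of a left-canonical MPS]
Let $\cT$ be a left-canonical MPS with $\|T\|=1$, and let
$\eps_j=\eta\|\site j\|$ for all $j$. Then, up to $\cO(\eta^2)$ as
$\eta\to0^+$,
\begin{equation}\label{e.mps}
   \eta\Big(1+\sum_{j<n}\sqrt{D_j\tr(\rho_j^2)}\Big)
   \ \le\ W\ \le\
   \eta\Big(1+\sum_{j<n}\sqrt{D_j\|\rho_j\|_2}\Big).
\end{equation}
\end{corollary}

\begin{proof}
Put $Q_1=I$ and $Q_{j+1}=(Q_jA_j)\otimes I$, where each identity acts on the
uncontracted leg of the new site. These matrices are isometries. For $j<n$,
unfolding across bond $j$ gives $T=Q_jA_jR_j$, and $M_j$ is the map
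$Z\mapsto Q_jZR_j$. Thus $M_j^\dagger T=Q_j^\dagger TR_j^\dagger=A_j\rho_j$,
and
\[
   \eps_j=\eta\sqrt{D_j},\qquad
   \|M_j^\dagger T\|^2=\tr(\rho_j^2),\qquad
   \|M_j\|_2^2=\|R_j\|_2^2=\|\rho_j\|_2 .
\]
At the last site, $M_n=Q_n$ is an isometry and $T=M_n\site n$. Hence
$\eps_n=\eta$ and $\|M_n^\dagger T\|=\|M_n\|_2=1$. The lower bound follows
from \eqref{e.W} by taking $y=T$ in \eqref{e.dual}. The upper bound is
Theorem~\ref{t.main}(ii).
\end{proof}

Since $\tr\rho_j=\|T\|^2=1$, the right side of \eqref{e.mps} is at most
$\eta\big(1+(n-1)\sqrt D\big)$ when all $D_j\le D$. This is the bound of
\cite[Corollary 6.3]{ZS}. If all $D_j=D$ and $T$ is a tensor product of
vectors, then each $\rho_j$ has rank one, so both sides of \eqref{e.mps}
equal that value. Such an MPS exists whenever the first uncontracted leg has
dimension at least $D$: let each $A_j$ consist of the first $D$ columns of an
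identity matrix, and let $\site n$ be the first coordinate vector. The left
side of \eqref{e.mps} is continuous in $\site n$, so the constant remains
optimal if the last site is required to have full rank. The idea of using
states close to product states is taken from \cite{ZS}; the dual formula
removes the need to build a perturbation of them.

\section{Conclusion}

For a fixed tensor network with independently perturbed sites, the worst-case
Frobenius error is, to first order, a maximum over one unit test tensor. The
Zhang--Solomonik bound results from maximizing each summand separately, and
it is attained to first order exactly when one test tensor maximizes them
all. Proving tightness then amounts to naming that tensor, as we did for
scalar networks, product state networks, and left-canonical MPS representing
product states.

\end{document}
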